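# An exact condition for local passivation by sliding modes, with application to optimal Load Frequency Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a system can be made passive at a port that differs from its control input. We consider square nonlinear systems in triangular form with hyperbolic zero dynamics, near a steady state and for smooth port signals. Passivation is possible, by a controller of any kind, if and only if the solution of one Lyapunov equation on the unstable zero dynamics is positive definite. In that case a higher order sliding mode controller, which uses a model and measurements of the internal state, makes the system passive on its sliding manifold, with a storage arbitrarily close to the least possible. For power networks the condition is explicit. In particular, an undamped control area can be passivated exactly when its turbine has at most one unstable zero, whatever its relative degree. If all areas meet the condition, a distributed controller with network-independent gains achieves optimal Load Frequency Control in lossless networks, locally around a stable power flow. This covers undamped hydro units, for which no Lipschitz feedback is passive across a change of dispatch.

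## I. Introduction

Optimal Load Frequency Control (OLFC) restores the frequency of a power network after a change in demand and, in the same loop, shares that demand at minimal cost. Passivity is the usual route to a guarantee that does not depend on the network. Lossless lines are incrementally passive [2], so it suffices that everything connected to them is passive too.

Turbines are the obstacle. With relative degree two they are not passive from frequency to power, and [3], [4] compensate for this through conditions on the parameters or on the dissipation. Frequency domain tests [5], [6] admit more general devices, but are sufficient conditions only. Low-gain integral control [7] presupposes a stable network.

Trip, Cucuzzella, De Persis, van der Schaft and Ferrara [1] constrained a second order turbine-governor system to a sliding manifold on which it is passive. This removed the parameter restrictions, and they put passivity forward as a principle for designing sliding modes. It remained open how far this principle reaches, and whether discontinuous control is essential to it. The question matters most for hydro and wind turbines. Their unstable zeros [8] cannot be removed by feedback, so no manifold makes the turbine itself passive.

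### A. Main contributions

We answer both questions locally, for smooth square systems in triangular form whose zero dynamics have no eigenvalue on the imaginary axis.

1. Passivation is possible if and only if a matrix $\Pi$, computed from the unstable zero dynamics, is positive definite (Theorem 1). Necessity holds for all controllers, including centralized, discontinuous and noncausal ones. Sufficiency is obtained by a sliding mode controller with a continuous control input.
2. For a control area, the condition and the least storage needed for a change of dispatch are given in closed form. A distributed controller approaches this storage and achieves OLFC near any stable optimal power flow whose dispatch is close to the nominal one (Theorem 2). The idea is to passivate turbine and rotor together. The inertia then offsets one unstable zero, but not two.
3. Lipschitz feedback cannot use the inertia in this way (Theorem 3). For undamped areas the threshold of one zero also governs linearized stability on all networks, where passivity is not required (Theorem 4).

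Byrnes, Isidori and Willems [9] characterized passivation for a port that coincides with the control input. For linear systems, $\Pi$ is a Pick matrix of positive real interpolation [10], and synthesis by behavioural interconnection, which permits improper laws, is treated in [11]. Lyapunov equations on the unstable zero dynamics also appear in the conditions of Arcak and Kokotović [12] for linear state feedback, together with further conditions on the Markov parameters of the port. Limits on passively cancelling inertia are known in force control [13].

In sliding mode control, sufficient passivity-based designs are given in [14], [15], and mixing the output with an unstable internal state is an established device [16]. What we add is the equivalence for nonlinear systems, its exact realization by a causal bounded feedback, its separation from Lipschitz feedback, and the explicit solution for OLFC.

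### B. Outline

Section II introduces the models. Section III derives a bound that every controller obeys, and Section IV evaluates it for OLFC. The controller is given in Section V and the main results in Section VI. Section VII treats a hydro unit, and Section VIII concludes.

## II. Nonlinear power network model

Consider $n$ control areas joined by lossless lines that form a connected graph with incidence matrix $\mathcal B$. We use the flux-decay model of [1],

$$
\dot\eta=\mathcal B^Tf,\qquad T_V\dot V=-(X_d-X_d')\nabla_VU,\qquad P_e=P_d+\mathcal B\nabla_\eta U, \tag{1}
$$

$$
M\dot f=-Df+P_t-P_e . \tag{2}
$$

Here $\eta\in\operatorname{im}\mathcal B^T$, $f$ and $V$ are the angle differences, frequency deviations and voltages. The turbine power is $P_t$, the electrical load is $P_e$, and the demand $P_d$ is constant and unknown. The potential is

$$
U(\eta,V)=\tfrac12V^TE(\eta)V-V^T(X_d-X_d')^{-1}\overline E_f .
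$$

A line $k\sim\{i,j\}$ with susceptance $B_{ij}<0$ gives $E_{ij}=B_{ij}\cos\eta_k$. Other off-diagonal entries vanish, and $E_{ii}=(X_{di}-X_{di}')^{-1}-\sum_jB_{ij}$. The matrices $T_V$, $X_d-X_d'$ and $M$ are diagonal and positive definite. The diagonal damping matrix $D$ may have entries of any sign.

The turbine-governor system of area $i$ has relative degree $\rho_i\ge1$ and is described by

$$
\dot\zeta_i=a_i(\zeta_i)+b_iP_{ti},\qquad
P_{ti}^{(\rho_i)}=\varphi_i\big(\zeta_i,P_{ti},\dots,P_{ti}^{(\rho_i-1)},f_i,u_i\big). \tag{3}
$$

**Assumption 1 (Turbine-governor dynamics).** The maps in (3) are smooth, and there is a nominal steady state with $f_i=0$ and $P_{ti}=P_i^\star$. At this state $\partial\varphi_i/\partial u_i\ne0$, and $A_i=\partial a_i/\partial\zeta_i$ has no eigenvalue on the imaginary axis. The pair $(A_i,b_i)$ is stabilizable and $b_i\neq0$. The variables $f_i$ and $\zeta_i$ are available at area $i$. ⋄

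The eigenvalues of $A_i$ are the zeros of the turbine. We denote those in the open right half plane by $z_{i1},\dots,z_{im_i}$, counted with multiplicity.

**Remark 1 (Turbine models).** Every linear turbine model with a relative degree can be written as (3) [17]. The condition $b_i\ne0$ can be met by appending the filter $\dot\zeta_{i0}=-\zeta_{i0}+P_{ti}$, which does not change $m_i$. The model in [1] has $\rho_i=2$ and $m_i=0$. ⋄

The passivation results hold for the larger class

$$
\dot y=\alpha(y,f)+\beta(y,f)P_e, \tag{4a}
$$

$$
\dot\xi_j=F_j(y,\xi_1,\dots,\xi_{j+1},P_e),\qquad j=1,\dots,r, \tag{4b}
$$

where $\xi_1=f$, $\xi_{r+1}=u$, and $\xi_j,P_e\in\mathbb R^n$. The port is $(P_e,f)$ and the control input is $u$. This class contains all square linear systems with a uniform relative degree from $u$ to $f$.

**Assumption 2 (Triangular form).** The maps in (4) are smooth, and there is a nominal steady state with $y=y^\star$, $f=0$ and $P_e=P^\star$. At this state the matrices $\Gamma_j=\partial F_j/\partial\xi_{j+1}$ are invertible. In the linearization $\dot{\tilde y}=A\tilde y+Gf+H\tilde P_e$ of (4a), the matrix $A$ has no eigenvalue on the imaginary axis. ⋄

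By the implicit function theorem, each constant $P_e=\overline P$ near $P^\star$ has a unique nearby steady state with $f=0$. We write $\pi(\overline P)$ for its $y$-component. Then $\pi'(P^\star)=-W$, where $W=A^{-1}H$.

Choose coordinates in which $A=\operatorname{diag}(A_+,A_-)$, with $-A_+$ and $A_-$ Hurwitz. A subscript $+$ denotes the corresponding rows. We define $\Pi$ as the unique solution to

$$
A_+\Pi+\Pi A_+^T=G_+H_+^T+H_+G_+^T. \tag{5}
$$

If $A_+$ is void, then $\Pi\succ0$ holds by convention.

The areas (2), (3) form a system of this class. With $y_i=\zeta_i-M_ib_if_i$ we have

$$
\dot y_i=a_i(y_i+M_ib_if_i)+D_ib_if_i+b_iP_{ei}. \tag{6}
$$

For $\xi_2,\xi_3,\dots$ we take $P_t$ and its derivatives, and we add integrators in front of $u_i$ so that all areas share $r=1+\max_i\rho_i$. Assumption 1 then implies Assumption 2.

## III. Incremental passivity and available storage

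Let $(\overline\eta,\overline V)$ be a steady state of (1) with $P_e=\overline P$. As in [2], the function

$$
\mathcal S_1=U(\eta,V)-U(\overline\eta,\overline V)-\nabla_\eta U(\overline\eta,\overline V)^T(\eta-\overline\eta)
$$

satisfies

$$
\dot{\mathcal S}_1=f^T(P_e-\overline P)-\dot V^TT_V(X_d-X_d')^{-1}\dot V. \tag{7}
$$

We therefore want the areas to be passive with the supply rate $-f^T(P_e-\overline P)$. To cover all controllers at once, we use a small-signal version of Willems' available storage [18] that refers only to trajectories.

**Definition 1 (Available storage).** A *test* is a smooth, compactly supported $d:[0,\infty)\to\mathbb R^n$, applied through the termination $P_e=P^\star+f+\varepsilon d$. A *response from* $y_0$ assigns to each test, and to each sufficiently small $\varepsilon>0$, a solution to (4) on $[0,\infty)$ such that, as $\varepsilon\to0$,

$$
y(0)=y^\star+\varepsilon y_0+o(\varepsilon),\qquad \sup_{t\ge0}\big(|y-y^\star|+|f|\big)\to0 .
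$$

Its *available storage* is

$$
S_a=\sup_d\ \limsup_{\varepsilon\to0}\ \varepsilon^{-2}\sup_{T\ge0}\int_0^Tf^T(P_e-P^\star)\,dt .
$$

System (4) is *passivatable* if every $y_0$ has a response with $S_a<\infty$. ⋄

Suppose that a controller keeps $(y,f)$ near the steady state and makes the closed loop passive, with a nonnegative storage function that is $O(\varepsilon^2)$ at the initial state. Then $S_a<\infty$. The definition places no restriction on how $u$ is generated.

**Lemma 1 (Lower bound on the storage).** *Let Assumption 2 hold. Every response from $y_0$ satisfies*

$$
S_a\ge\sup_c\big(c^Ty_{0+}-\tfrac12c^T\Pi c\big).
$$

*Proof.* We may assume that $S_a<\infty$. Fix a test, and put $p=P_e-P^\star$ and $\tilde y=y-y^\star$. Since $\int_0^T(|f|^2+\varepsilon f^Td)\,dt\le C\varepsilon^2$ for all $T$, the norms $\|f\|_2$ and $\|p\|_2$ are $O(\varepsilon)$.

Write $\dot{\tilde y}=A\tilde y+Gf+Hp+N$, where $|N|\le o(1)(|\tilde y|+|f|+|p|)$ uniformly in $t$. Because $\tilde y$ is bounded,

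$$
\tilde y_+(t)=-\int_t^\infty e^{A_+(t-s)}(Gf+Hp+N)_+\,ds .
$$

The stable component is given by the usual forward formula. Both kernels lie in $L_1\cap L_2$, so $\|\tilde y\|_\infty\le O(\varepsilon)+o(1)\|\tilde y\|_\infty$. Hence $\|\tilde y\|_\infty=O(\varepsilon)$, and $N$ contributes $o(\varepsilon)$ to the integral above.

Let $g_1=G_+^Te^{-A_+^Tt}c$ and $g_2=H_+^Te^{-A_+^Tt}c$. Setting $t=0$, and using (5), gives

$$
\int_0^\infty(g_1^Tf+g_2^Tp)\,dt=-c^T\tilde y_+(0)+o(\varepsilon),\qquad \int_0^\infty g_1^Tg_2\,dt=\tfrac12c^T\Pi c .
$$

Since $p-f=\varepsilon d$, we have pointwise

$$
(f+\varepsilon g_2)^T(p+\varepsilon g_1)\ge-\tfrac14\varepsilon^2|d+g_1-g_2|^2 .
$$

Integration yields

$$
\int_0^\infty f^Tp\,dt\ge\varepsilon c^T\tilde y_+(0)-\tfrac{\varepsilon^2}2c^T\Pi c-\tfrac{\varepsilon^2}4\|d+g_1-g_2\|_2^2-o(\varepsilon^2). \tag{8}
$$

The tests are dense in $L_2$, and the claim follows. ∎

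Of the initial condition, the derivation of (8) uses only $\tilde y(0)=O(\varepsilon)$.

## IV. Optimal frequency regulation

Area $i$ has the cost $\frac12\mathcal Q_iP_{ti}^2+\mathcal R_iP_{ti}$, with $\mathcal Q_i>0$. Let $\mathcal Q=\operatorname{diag}(\mathcal Q_i)$. The optimal dispatch $P^{opt}$ is determined by

$$
\mathbf 1^T(P^{opt}-P_d)=0,\qquad \mathcal QP^{opt}+\mathcal R\in\operatorname{span}\mathbf 1 .
$$

For the areas, we take $P^\star$ to be the optimal dispatch for a nominal demand.

**Objective 1 (Frequency regulation).** $\lim_{t\to\infty}f(t)=0$. ⋄

**Objective 2 (Economic dispatch).** $\lim_{t\to\infty}P_t(t)=P^{opt}$, without measuring $P_d$. ⋄

**Assumption 3 (Stable optimal power flow).** System (1) has a steady state $(\overline\eta,\overline V)$ with $P_e=P^{opt}$, at which the Hessian of $U$ is positive definite on $\operatorname{im}\mathcal B^T\times\mathbb R^n$. ⋄

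Sufficient conditions for the Hessian property are given in [2].

When the demand changes, the areas start from their previous dispatch. A *response to the redispatch* $\overline p$ is a response that starts at rest at the dispatch $P^\star+\varepsilon\overline p$, so that $y_0=-W\overline p$. A change in the total demand gives $\overline p$ parallel to $\mathcal Q^{-1}\mathbf 1$, and then every $\overline p_i$ is nonzero.

For the areas, $\Pi$ is block diagonal with blocks $\Pi_i$. Put $w_i=A_{i+}^{-1}b_{i+}$ and

$$
\tau_i=\sup_c\big(2c^Tw_i-c^T\Pi_ic\big).
$$

**Lemma 2 (Storage of a control area).** *Let Assumption 1 hold. Each of $\Pi_i\succ0$ and $\tau_i<\infty$ is equivalent to*

$$
m_i=0,\quad\text{or}\quad D_i>0,\quad\text{or}\quad m_i=1\ \text{ and }\ M_iz_{i1}+D_i>0. \tag{9}
$$

*Under (9), $\tau_i=0$ if $m_i=0$, and $\tau_i=1/\big(z_{i1}(M_iz_{i1}+D_i)\big)$ if $m_i=1$. If $D_i>0$, then for any $m_i$*

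$$
\tau_i=\frac1{D_i}\left(\sum_k\frac1{z_{ik}}-\frac{\chi_iM_i}{D_i+M_i\sum_kz_{ik}}\right), \tag{10}
$$

*where $\chi_i=1$ for odd $m_i$ and $\chi_i=0$ for even $m_i$.*

*Proof.* The case $m_i=0$ is trivial. Otherwise we drop the subscripts $i$ and $+$. The pair $(A,b)$ is controllable, so $A\Psi+\Psi A^T=bb^T$ has a solution $\Psi\succ0$. By (6), $G=(MA+DI)b$ and $H=b$. Hence

$$
\Pi=Mbb^T+2D\Psi. \tag{11}
$$

If $m=1$, then $\Pi=b^2(M+D/z)$ and $w=b/z$, which gives the claims for this case.

If $m\ge2$ and $D\le0$, then $b$ and $w$ are independent by controllability. A vector $c$ with $c^Tb=0$ and $c^Tw>0$ has $c^T\Pi c\le0$. Thus $\Pi$ is not positive definite and $\tau=\infty$.

If $D>0$, then $\Pi\succ0$ and $\tau=w^T\Pi^{-1}w$. Multiply the equation for $\Psi$, and its equivalent form $A^{-1}\Psi+\Psi A^{-T}=ww^T$, by $\Psi^{-1}$ and take traces. This gives

$$
b^T\Psi^{-1}b=2\sum_kz_k,\qquad w^T\Psi^{-1}w=2\sum_k1/z_k. \tag{12}
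$$

Furthermore, $I-wb^T\Psi^{-1}=-A^{-1}\Psi A^T\Psi^{-1}$. Taking determinants shows that $b^T\Psi^{-1}w=1-(-1)^m=2\chi$. The Sherman–Morrison formula applied to (11) now yields (10). ∎

The inertia enters (11) with rank one. This is why it can offset a single unstable zero only.

## V. Distributed sliding mode control

We first design the controller for the general system (4). It depends on two matrices, $K$ and $\Omega$.

**Lemma 3 (Design matrices).** *Let $\Pi\succ0$, and let $K\succ0$ satisfy $K^{-1}\succ W_+^T\Pi^{-1}W_+$. There is an $\Omega\succ0$ such that $Y=\Omega^{-1}+WKW^T$ satisfies*

$$
AY+YA^T\prec GH^T+HG^T. \tag{13}
$$

*By taking $K$ small, $\Omega$ can be made arbitrarily close to $\operatorname{diag}(\Pi^{-1},0)$.*

*Proof.* Let $\Xi_\pm\succ0$ solve $A_\pm\Xi_\pm+\Xi_\pm A_\pm^T=\pm I$, and put $Y=\operatorname{diag}(\Pi-\delta\Xi_+,L\Xi_-)$. By (5), the left side of (13) minus the right side has the diagonal blocks $-\delta I$ and $-LI+O(1)$. Its off-diagonal blocks do not depend on $\delta$ or $L$. Hence (13) holds for any $\delta>0$ once $L$ is large.

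By a Schur complement, the condition on $K$ is equivalent to $\Pi\succ W_+KW_+^T$. Thus $\Omega^{-1}=Y-WKW^T\succ0$ for small $\delta$ and large $L$. Letting $K\to0$, $\delta\to0$ and $L\to\infty$ proves the last claim. ∎

The controller has an integrator state $\theta\in\mathbb R^n$ and an auxiliary port $(v,\hat\theta)$. With $e=y-\pi(\theta)$, we define

$$
\dot\theta=K(v-f),\qquad \hat\theta=\theta-K\pi'(\theta)^T\Omega e, \tag{14}
$$

and the sliding function

$$
\sigma=f+\beta(y,f)^T\Omega e. \tag{15}
$$

To enforce $\sigma=0$ we use Levant's homogeneous controller together with his exact differentiator.

**Lemma 4 (Higher order sliding modes [19], [20]).** *For every $r\ge1$ and $\Phi>0$ there is a dynamic feedback, driven only by a scalar signal $s$ and having a bounded output $\nu$, with the following property. Consider a Filippov solution to $s^{(r+1)}\in[-\Phi,\Phi]+\nu$ for which $s,\dots,s^{(r)}$ and the feedback state are initially bounded by $\varrho\le1$. These variables remain bounded by $C\varrho^{1/(r+1)}$ and vanish for $t\ge C\varrho^{1/(r+1)}$. Moreover, $|s(t)|\le C\varrho$.*

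It is shown in [20] that this loop is globally uniformly finite-time stable and homogeneous of degree $-1$, with weight $r+1-j$ for $s^{(j)}$ and its estimate. The stated bounds follow by dilating the unit box by $\varrho^{1/(r+1)}$.

We fix any $\Phi>0$, generate $\nu_i$ from $\sigma_i$ by Lemma 4, and set

$$
\dot u=\Gamma^{-1}\nu,\qquad \Gamma=\Gamma_1\cdots\Gamma_r. \tag{16}
$$

The input $u$ is then Lipschitz continuous in time.

For the power network we choose $0<k_i<1/\tau_i$, with no upper bound if $\tau_i=0$, and apply Lemma 3 to each area separately. Then $K=\operatorname{diag}(k_i)$ and $\Omega=\operatorname{diag}(\Omega_i)$. The auxiliary port is closed by

$$
v=-\mathcal Q\mathcal L\lambda,\qquad\lambda=\mathcal Q\hat\theta+\mathcal R. \tag{17}
$$

**Assumption 4 (Communication topology).** $\mathcal L$ is the Laplacian of a connected undirected graph with positive weights. ⋄

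**Remark 2 (Distributed control).** Area $i$ measures $f_i$ and $\zeta_i$, and exchanges only $\lambda_i$. Its design uses $M_i$, $D_i$, $a_i$, $b_i$, its own cost and the common integer $r$. Of the governor dynamics $\varphi_i$, only the relative degree and the nominal input gain are needed. ⋄

## VI. Stability analysis and main results

Throughout this section Assumption 2 holds. We first show that the manifold is reached, and that reaching it has a negligible effect on the energy balance.

**Lemma 5 (Convergence to the sliding manifold).** *There is a neighbourhood $\mathcal O$ of $P^\star$ with the following property. Connect (4), (14)–(16) to a smooth system*

$$
\dot x_e=F_e(x_e,f),\qquad P_e=\mathcal P(x_e,f)+\varepsilon d(t),
$$

*where $d$ is a test. Let $v$ be a smooth function of $(y,\theta)$, and put $x=(x_e,y,\theta)$. Suppose that for $\varepsilon=0$ the loop has an equilibrium at which $\theta=\overline P\in\mathcal O$ and (4) is in the steady state belonging to $\overline P$.*

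*If the initial state is within $O(\varepsilon)$ of this equilibrium, then there is a time $T_r=O(\varepsilon^{1/(r+1)})$ such that:*

- *on $[0,T_r]$, $f=O(\varepsilon)$ and $x(t)=x(0)+o(\varepsilon)$;*
- *from $T_r$ on, $\sigma=0$ for as long as $x$ stays in a fixed ball around its equilibrium value $\overline x$.*

*During this time the whole state is within $O(|x-\overline x|+\varepsilon^{1/(r+1)})$ of the equilibrium.*

*Proof.* The derivative $\dot x$ depends only on $x$, $\xi_1$ and $\varepsilon d$. By induction on $j\le r$, the derivative $\sigma^{(j)}$ is a smooth function of $x,\xi_1,\dots,\xi_{j+1}$ and of $\varepsilon d$ and its derivatives. Its Jacobian with respect to $\xi_{j+1}$ is

$$
\frac{\partial\sigma}{\partial f}\,\frac{\partial F_1}{\partial\xi_2}\cdots\frac{\partial F_j}{\partial\xi_{j+1}},
$$

and $\partial\sigma/\partial f=I$ where $e=0$. Hence $(x,\sigma,\dots,\sigma^{(r)})$ are local coordinates, and

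$$
\sigma^{(r+1)}=\phi+\tilde\Gamma\Gamma^{-1}\nu .
$$

Here $\tilde\Gamma$ is the above Jacobian for $j=r$, and $\phi$ is smooth and vanishes at the equilibrium when $\varepsilon=0$.

At the equilibrium, $\tilde\Gamma$ depends only on $\overline P$ and equals $\Gamma$ for $\overline P=P^\star$. Choose $\mathcal O$ such that $|(\tilde\Gamma\Gamma^{-1}-I)\nu|_\infty<\Phi/2$ there, for all admissible $\nu$. Near the equilibrium, and for small $\varepsilon$, we then have $\sigma_i^{(r+1)}\in[-\Phi,\Phi]+\nu_i$.

Lemma 4 applies with $\varrho=O(\varepsilon)$. Its bounds keep the state in this region for as long as $x$ stays in a small ball. Since $f$ is a smooth function of $(x,\sigma)$ and $\sigma=O(\varepsilon)$, we have $|f|+|\dot x|\le C(|x-\overline x|+\varepsilon)$. Gronwall's inequality gives $x(t)-x(0)=O(\varepsilon T_r)$ on $[0,T_r]$. ∎

**Lemma 6 (Incremental passivity on the manifold).** *Let (13) hold. After shrinking $\mathcal O$, there is a $\gamma>0$ such that*

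$$
\mathcal S_2=\tfrac12e^T\Omega e+\tfrac12(\theta-\overline P)^TK^{-1}(\theta-\overline P)
$$

*satisfies, whenever $\sigma=0$, $\theta\in\mathcal O$ and $(e,f)$ is small,*

$$
\dot{\mathcal S}_2\le-f^T(P_e-\overline P)+(\hat\theta-\overline P)^Tv-\gamma|e|^2 \tag{18}
$$

*for all $P_e$, $v$ and $\overline P$.*

*Proof.* We have $\dot e=\alpha+\beta P_e-\pi'K(v-f)$. On the manifold $e^T\Omega\beta=-f^T$, and therefore

$$
\dot{\mathcal S}_2=-f^T(P_e-\overline P)+(\hat\theta-\overline P)^Tv+e^T\Omega(\alpha+\beta\theta+\pi'Kf). \tag{19}
$$

For every $\theta$, the vector $\alpha+\beta\theta$ vanishes at $(e,f)=0$. As $(e,f,\theta)\to(0,0,P^\star)$, it therefore equals $Ae+Gf+o(|e|+|f|)$. Also $f=-H^T\Omega e+o(|e|)$ and $\pi'\to-W$. Using $H=AW$, the last term of (19) becomes

$$
\tfrac12(\Omega e)^T\big(AY+YA^T-GH^T-HG^T\big)(\Omega e)+o(|e|^2).
$$

By (13), this is at most $-\gamma|e|^2$. ∎

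**Theorem 1 (Main result: passivation by sliding modes).** *Let Assumption 2 hold. The following statements are equivalent.*

1. *System (4) is passivatable.*
2. *$\Pi\succ0$.*
3. *For some $K\succ0$ and $\Omega\succ0$, controller (14)–(16) reaches $\sigma=0$ in finite time, in the local sense of Lemma 5, and there satisfies the dissipation inequality (18) of Lemma 6.*

*In this case the infimum of $S_a$ over all responses from $y_0$ equals $\frac12y_{0+}^T\Pi^{-1}y_{0+}$, and the sliding mode controller approaches it.*

*Proof.* Suppose that $c^T\Pi c\le0$ for some $c\ne0$. Take $y_{0+}=c$ and use large multiples of $c$ in Lemma 1. Every response then has $S_a=\infty$. Thus 1 implies 2. Lemmas 3, 5 and 6 show that 2 implies 3.

Assume 3, and set $v=0$ and $\overline P=P^\star$. Apply a test, with $y(0)=y^\star+\varepsilon y_0+o(\varepsilon)$, $\theta(0)=P^\star+\varepsilon\theta_0$, and the other states within $O(\varepsilon)$ of the equilibrium. By Lemma 5, the supply over $[0,T_r]$ and the change of $\mathcal S_2$ over this interval are $o(\varepsilon^2)$. Afterwards,

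$$
\dot{\mathcal S}_2\le-|f|^2-\varepsilon f^Td\le\tfrac14\varepsilon^2|d|^2 .
$$

Hence $(y,\theta)$ stays within $O(\varepsilon)$ of the equilibrium, and sliding persists for all time. We obtain a response, and integrating (18) gives

$$
S_a\le\tfrac12(y_0+W\theta_0)^T\Omega(y_0+W\theta_0)+\tfrac12\theta_0^TK^{-1}\theta_0. \tag{20}
$$

This proves 1. With $\theta_0=0$, the last claim of Lemma 3 brings (20) arbitrarily close to $\frac12y_{0+}^T\Pi^{-1}y_{0+}$, which is the lower bound of Lemma 1. ∎

**Remark 3 (Comparison with [9]).** If $P_e$ enters together with $u$, then $\beta=0$ and $\Pi=0$. Statement 2 then says that the system is minimum phase. For other ports, unstable zero dynamics can be admissible. The relative degree never matters. ⋄

**Theorem 2 (Main result: distributed OLFC).** *Let Assumption 1 hold.*

*(a) Every response to a redispatch $\overline p$ satisfies $S_a\ge\frac12\sum_{i:\overline p_i\ne0}\tau_i\overline p_i^{\,2}$. In particular, if one area violates (9), then no controller has finite available storage for a change in the total demand.*

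*(b) Suppose that all areas satisfy (9) and use (14)–(17), with $0<k_i<1/\tau_i$. There are neighbourhoods $\mathcal O_i$ of $P_i^\star$, depending only on area $i$ and its controller, such that the following holds. For every network and demand that satisfy Assumptions 3 and 4 and $P_i^{opt}\in\mathcal O_i$, the optimal steady state is locally asymptotically stable, and nearby solutions achieve Objectives 1 and 2 exponentially.*

*(c) Started at rest, the controller in (b) responds to a redispatch with $S_a\le\frac12\sum_i\overline p_i^{\,2}/k_i$. It thus approaches the bound in (a).*

*Proof.* Part (a) follows from Lemma 1 with $y_0=-W\overline p$, the block structure of $\Pi$, and Lemma 2.

For (b), note that $\tilde\Gamma$ and $\mathcal S_2$ decompose over the areas. The set $\mathcal O$ in Lemmas 5 and 6 can therefore be chosen as a product of sets $\mathcal O_i$. Take $\overline P=P^{opt}$. Since the optimal marginal costs are equal, (17) gives $(\hat\theta-P^{opt})^Tv=-\lambda^T\mathcal L\lambda$.

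On the manifold, the state is $x=(\eta,V,y,\theta)$. By (7) and (18), the function $\mathcal S=\mathcal S_1+\mathcal S_2$ satisfies

$$
\dot{\mathcal S}\le-\dot V^TT_V(X_d-X_d')^{-1}\dot V-\gamma|e|^2-\lambda^T\mathcal L\lambda .
$$

By Assumption 3, $\mathcal S$ has a nondegenerate minimum at the equilibrium. Taking second order terms, the same inequality holds for the linearized sliding motion, with the quadratic part of $\mathcal S$.

Consider a solution of the linearization along which the right side vanishes, and denote deviations by tildes. Then $e=0$, $\dot V=0$ and $\mathcal L\mathcal Q\tilde\theta=0$. Consequently $f=0$ and $v=0$, so the solution is constant.

The linearization of (6) at $P^{opt}$, with $\tilde y_i=\pi_i'\tilde\theta_i$, gives $b_i(\tilde P_{ei}-\tilde\theta_i)=0$. Hence $\tilde P_e=\tilde\theta$. Now $\mathbf 1^T\tilde P_e=0$ by (1), while $\tilde\theta\in\operatorname{span}\mathcal Q^{-1}\mathbf 1$. This forces $\tilde\theta=\tilde P_e=0$. The Hessian of $U$ then maps $(\tilde\eta,\tilde V)$ to a vector orthogonal to $\operatorname{im}\mathcal B^T\times\mathbb R^n$, so $(\tilde\eta,\tilde V)=0$.

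By LaSalle's principle the linearization is Hurwitz, and the sliding motion is locally exponentially stable. Lemma 5, with $x_e=(\eta,V)$ and $d=0$, gives asymptotic stability of the full closed loop. Finally, $f\to0$ and $P_t=M\dot f+Df+P_e\to P^{opt}$ exponentially.

For (c), the term $(\hat\theta-P^\star)^Tv=-\lambda^T\mathcal L\lambda$ is nonpositive, so the derivation of (20) remains valid. It remains to insert $\theta_0=\overline p$ and $y_0=-W\overline p$. ∎

**Remark 4 (Comparison with [1]).** The model in [1] has $m_i=0$, so that all gains $k_i>0$ are admissible. Theorem 2 also covers nonlinear turbines of any relative degree, unstable zeros and nonpositive damping. The price is a higher sliding order, four instead of two for that model, and the use of a model of the zero dynamics. ⋄

**Remark 5 (Locality).** The gains do not depend on the network, but the region of attraction does. Inequality (18) holds while sliding is maintained, which requires bounded derivatives of $P_e$. Tie-line powers near an equilibrium have this property. We claim no passivity for arbitrary $L_2$ port signals. ⋄

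We next show that the benefit of the inertia in Lemma 2 is lost under Lipschitz feedback, however high its gain.

**Theorem 3 (Limit of Lipschitz feedback).** *Let Assumption 1 hold. Consider a dynamic feedback with locally Lipschitz state and output maps, driven by the states of all areas and by $P_e$, with an equilibrium at the nominal steady state. Suppose that, started within $O(\varepsilon)$ of this equilibrium, it generates a response to a redispatch $\overline p$ with nonzero entries. If some area has $m_i\ge1$ and $D_i\le0$, then $S_a=\infty$. Otherwise,*

$$
S_a\ge\frac12\sum_{i:\,m_i\ge1}\frac{\overline p_i^{\,2}}{D_i}\sum_k\frac1{z_{ik}} .
$$

*Proof.* Assume that $S_a<\infty$. Fix $c$, $f_1\in\mathbb R^n$ and $0<t_1\le1$. Let the test begin with $d=-Mf_1\psi(t)$, where $\psi\ge0$ is smooth, supported in $(0,t_1)$, and has integral one.

The $L_1$ norm of this pulse does not depend on $t_1$. By Gronwall's inequality, for small $\varepsilon$ all states deviate on $[0,t_1]$ by at most $C\varepsilon$, with $C$ independent of $t_1$. Equations (2) and (3) then give

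$$
f(t_1)=\varepsilon f_1+O(\varepsilon t_1),\qquad \zeta(t_1)=\zeta(0)+O(\varepsilon t_1).
$$

Since $y=\zeta-HMf$, and again by (2), it follows that

$$
\tilde y(t_1)=-\varepsilon(W\overline p+HMf_1)+O(\varepsilon t_1)+o(\varepsilon),
$$

$$
\int_0^{t_1}f^T(P_e-P^\star)\,dt=-\tfrac{\varepsilon^2}2f_1^TMf_1+O(\varepsilon^2t_1).
$$

Apply (8) from time $t_1$ on, and let the remainder of the test approximate $g_2-g_1$. Letting $\varepsilon\to0$ and then $t_1\to0$, we obtain

$$
S_a\ge-c^TW_+\overline p-c^TH_+Mf_1-\tfrac12f_1^TMf_1-\tfrac12c^T\Pi c .
$$

With $f_1=-H_+^Tc$ and (11), this reads

$$
S_a\ge\sum_i\big(-\overline p_ic_i^Tw_i-D_ic_i^T\Psi_ic_i\big).
$$

Maximizing over $c$ and using (12) proves both claims. ∎

Lastly, we drop the requirement of passivity. The proof uses a conformal mapping argument in the manner of Tannenbaum [21].

**Theorem 4 (Stability on all networks).** *Consider two identical areas that satisfy Assumption 1, with $D_i=0$, $\overline E_{fi}>0$, $m$ unstable zeros and relative degree $\rho$. Let them be joined by one line that carries no power at the steady state. Fix a controller, possibly centralized, that does not depend on the line. In each of the following cases there is a line susceptance for which the linearized network is not asymptotically stable.*

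*(a) $m\ge2$, and the linearization of the controlled areas, taken on the sliding manifold if there is one, is a finite-dimensional proper system with input $P_e$ and outputs $f,\zeta$.*

*(b) $m\ge1$ or $\rho\ge2$, and the controller is a continuously differentiable dynamic feedback of the states of the areas.*

*Proof.* Suppose that the linearization is stable for all lines. At zero flow the voltages decouple, and $\tilde P_e=\mathcal B(\ell\tilde\eta-d)$. Here $\mathcal B=(1,-1)^T$, $d$ is an auxiliary scalar input, and $\ell=|B_{12}|\overline E_{f1}^2$ ranges over $(0,\infty)$. We write $M$ for the common inertia.

Define $Z(s)$ as the transfer function of the controlled areas from $p$ to $-\mathcal B^Tf$, when $\tilde P_e=\mathcal Bp$. It does not depend on $\ell$. The transfer function from $d$ to $\tilde\eta$ is $T=Z/(s+\ell Z)$, which is stable and strictly proper. By (2), the transfer function from $d$ to $\frac12\mathcal B^T\tilde P_t$ is

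$$
\Delta=(Ms^2/2+\ell)\,T-1 .
$$

The transfer function $2(sI-A_1)^{-1}b_1\Delta$ from $d$ to $\tilde\zeta_1-\tilde\zeta_2$ is stable too. By stabilizability, $\Delta$ vanishes at the $m$ unstable zeros, with multiplicity. In case (b) we also have $\Delta=O(s^{-\rho-1})$ at infinity, since $P_{ti}^{(\rho)}$ is a function of the state. In both cases $T\not\equiv0$.

The function $h=s/Z=1/T-\ell$ is nonconstant and independent of $\ell$. By stability, it takes no value in $(-\infty,0)$ on the open right half plane. By the open mapping theorem it omits $0$ and $\infty$ there as well. Hence $g=\sqrt{2h/M}$ maps this half plane analytically into itself. Moreover,

$$
\tfrac M2(s-g)(s+g)=\Delta\,(h+\ell),
$$

so that $g(s)-s$ has at least $m$ zeros, counted with multiplicity. If $m\ge2$, the Schwarz lemma gives $g(s)\equiv s$.

In case (b), $g(s)-s=O(s^{-\rho})$ along the positive real axis. Julia's lemma at infinity then gives $\operatorname{Re}(g(s)-s)\ge0$. Unless this harmonic function vanishes identically, it has no zeros and, by Harnack's inequality, exceeds a positive multiple of $1/s$ for real $s\ge1$. That would require $m=0$ and $\rho=1$. So again $g(s)\equiv s$.

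In both cases $T=1/(Ms^2/2+\ell)$, which has poles on the imaginary axis. This is a contradiction. ∎

By Theorem 2, the sliding mode controller stabilizes all of these two-area networks when $m\le1$. The threshold in (a) is therefore exact. Part (b) shows that, without damping, smooth state feedback already fails for the turbine model of [1].

## VII. Case study

We work out the design analytically for the standard nonlinear hydro turbine [22], with water flow $q>0$ and gate opening $P_g>0$:

$$
T_w\dot q=1-\frac{q^2}{P_g^2},\qquad P_t=\frac{q^3}{P_g^2},\qquad T_g\dot P_g=-P_g-\frac fR+u .
$$

With $\zeta=\frac12T_wq^2$ we have $\dot\zeta=q-P_t$. This is (3), with $\rho=1$, $b=-1$ and a single unstable zero $z=1/(T_wP^\star)$. The variable $y=\zeta+Mf$ combines the energy of the water column with that of the rotor, and $\pi(\theta)=\frac12T_w\theta^2$.

Take $\Omega=1/M'$ with $0<M'<M$. The manifold $\sigma=0$ is

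$$
(M-M')f+\tfrac12T_w(q^2-\theta^2)=0 .
$$

On it, $e=M'f$, and (19) becomes the exact identity

$$
\dot{\mathcal S}_2=-f(P_e-\overline P)+(\hat\theta-\overline P)v-\left(D+\frac{2(M-M')}{T_w(q+\theta)}-kT_w\theta\right)f^2 .
$$

The area behaves as a machine with the smaller inertia $M'$, and the inertia given up is converted into damping and integral action. If

$$
kT_w<D+(M-M')/T_w,
$$

the sliding motion is passive on the whole range $0<q,\theta\le1$.

Area 1 in [1] has $M=21/120$ and $D=1/120$. Replace its turbine by a hydro unit with $T_w=2$ s and $P^\star=1$, so that $z=0.5$. By Theorem 3, every Lipschitz feedback needs a storage of at least $\frac12\cdot240\,\overline p^{\,2}$ for a redispatch. The infimum in Theorem 2 is $\frac12\tau\overline p^{\,2}$ with $\tau\approx20.9$, smaller by the factor $1+Mz/D=11.5$. The choice $M'=0.075$ and $k=0.02$ gives $1/k=50$ and satisfies the inequality above.

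Formula (10) also shows the limits of this gain. A second unstable zero at $20$ raises $\tau$ to $246$. Exact passivity is thus sensitive to fast unstable zeros, for every controller.

## VIII. Conclusions

For square systems in triangular form with hyperbolic zero dynamics, local passivation is decided by a single Lyapunov equation. Whenever it is possible, sliding modes achieve it, with a storage arbitrarily close to the least possible. In Load Frequency Control this identifies the turbines that admit a passivity-based design and gives a distributed controller for all of them. Zeros on the imaginary axis, global regions of attraction, and the effect of sampling and measurement noise are not treated here.
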